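# Trading query time for memory in sliding-window k-center

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing $(2+\epsilon)$-approximation algorithms for k-center in sliding windows over doubling metrics store a number of points proportional to $(1/\epsilon)^D$, where $D$ is the doubling dimension. In this paper we show that this factor can be exchanged for query time, while the time remains polynomial in $k$. We present a randomized algorithm which always returns a $(2+\epsilon)$-approximation and stores $O(k\,c^D\log\alpha)$ points in expectation, a bound independent of $\epsilon$. Here $c$ is an absolute constant, and $D$ and $\alpha$ are the doubling dimension and the aspect ratio of the current window, both unknown to the algorithm. A query takes time $2^{(c/\epsilon)^{O(D^2)}}\mathrm{poly}(k,\log\alpha)$. We also prove that, in the distance-oracle model and for every fixed integer $D\ge19$, the exponent $D^2$ is optimal up to a constant factor for this amount of memory, under the randomized Exponential Time Hypothesis. Finally, we give intermediate tradeoffs and a slower deterministic variant.

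**Keywords** K-center · Sliding window model · Doubling dimension · Time-memory tradeoffs · Exponential Time Hypothesis

## 1 Introduction

Applications that monitor a data stream often care only about its recent past, and can store only a small part of it. The *sliding window model* [6] formalizes this situation: at any time, an algorithm must be able to solve a problem on the set $W$ of the last $N$ items, using much less memory than $N$. We study the *k-center problem* in this model. The items are points of a metric space, and the goal is to select $k$ centers in $W$ which minimize the largest distance from a point of $W$ to its closest center.

Pellizzoni, Pietracaprina and Pucci [19] obtain a $(2+\epsilon)$-approximation by maintaining a coreset which represents every point of $W$ within $\epsilon$ times the optimal radius, and running a sequential 2-approximation on it. Their memory is proportional to $(1/\epsilon)^D$, where $D$ is the doubling dimension.

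This factor is not needed for the sake of information. A coreset of accuracy $1/2$ already contains a 2-approximate solution, but the exhaustive search which finds it takes time exponential in $k$. The fine coreset thus serves a computational purpose, and it is natural to ask: *how much time does it cost to do without it?* We show that the cost need not be exponential in $k$. We also determine its dependence on $\epsilon$, under a standard complexity assumption.

### 1.1 Related work

In the sequential setting, k-center admits 2-approximation algorithms, and no better ratio is achievable in polynomial time unless P=NP [10,14]. In insertion-only streams, ratio $2+\epsilon$ is achievable in any metric with $O((k/\epsilon)\log(1/\epsilon))$ points [11,17].

For sliding windows in general metrics, Cohen-Addad et al. [5] gave a $(6+\epsilon)$-approximation with $O((k/\epsilon)\log\alpha)$ points, where $\alpha$ is the aspect ratio of the stream. Recently, Giliberti et al. [9] obtained ratio $4+\epsilon$ with $O((k^2/\epsilon)\log\alpha)$ points and ratio $2+\epsilon$ with $O(k\sqrt{(N/\epsilon)\log\alpha})$ points. They also proved that ratio 4 requires $\Omega(\sqrt{kN})$ points for $k\ge2$. Hence ratio $2+\epsilon$ with memory independent of $N$ needs some restriction on the metric. The $(2+\epsilon)$-approximation of [18], which handles arbitrary lifetimes, stores all active points.

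For doubling metrics, the algorithm of [19] uses $O(k(c/\epsilon)^D\log\alpha)$ points. The sketch of de Berg et al. [8], which also handles outliers, has the same dependence on $\epsilon$. This dependence is necessary for deterministic $(1+\epsilon)$-approximation with outliers [7], but that bound says nothing about ratio $2+\epsilon$. We know of no earlier $(2+\epsilon)$-approximation whose memory is independent of both $N$ and $\epsilon$ and whose time is polynomial in $k$.

We use several known techniques. Cutting an instance into pieces which are solved exactly goes back to the shifting strategy [13]. Random ball carving in doubling metrics appears in [12,20], and in an online form in [2]. Our treatment of expirations adapts the smooth histograms of [3,16], and our maintenance of the guesses follows [19]. Our lower bound borrows from [5,9] the device of hiding a point in one of many rounds. Those lower bounds are information-theoretic, whereas ours must fail for algorithms with unlimited time.

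### 1.2 Our contribution

Let $D_W$ and $\alpha_W$ be the doubling dimension and the aspect ratio of the current window, and let $c$ denote a suitable absolute constant. For streams of distinct points, we present the following algorithms. Each of them always returns a $(2+\epsilon)$-approximation, and none needs to know $D_W$ or $\alpha_W$.

- For any integer $L\ge1$, a randomized algorithm with expected memory $O(k\,c^{D_W}(1+\epsilon^{-D_W}/L)\log\alpha_W)$ and query time $2^{(cL)^{D_W}}\mathrm{poly}(k,\epsilon^{-D_W},\log\alpha_W)$ (Theorem 1).
- A randomized algorithm with expected memory $O(k\,c^{D_W}\log\alpha_W)$, independent of $\epsilon$, and query time $2^{(c/\epsilon)^{D_W\lceil D_W\rceil}}\mathrm{poly}(k,\log\alpha_W)$ (Theorem 2).
- A deterministic algorithm which meets the first memory bound in the worst case, with $2^{2^{O(LD_W)}}$ in place of $2^{(cL)^{D_W}}$ in the query time (Theorem 3).

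We complement these results with a lower bound in the distance-oracle model, for every fixed integer dimension $D\ge19$ (Theorem 4).

- For $0<x\le D/2$, memory $O(k\,\epsilon^{-(D/2-x)}\mathrm{polylog}(\alpha N))$ rules out time polynomial in $N$, $1/\epsilon$ and $\log\alpha$, unless NP=RP. Under the randomized Exponential Time Hypothesis (ETH), it rules out time $2^{O(\epsilon^{-bxD})}\mathrm{poly}(N,\log\alpha)$, for an absolute constant $b>0$.

Under randomized ETH, the price of removing $\epsilon$ from the memory bound is therefore a time factor $2^{(1/\epsilon)^{\Theta(D^2)}}$.

The main idea is to store only a thin random separator at fine resolution. On the separator we select centers greedily. Each of them covers an entire optimal cluster within twice the optimal radius, so it is never wasted. What remains splits into independent pieces of bounded size. These can be solved by exhaustive search, which leaves enough slack to work at coarse resolution.

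### 1.3 Organization of the paper

Section 2 introduces the model and a tool for handling expirations. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bound, and Section 5 lists some open questions.

## 2 Preliminaries

Let $p_1,p_2,\ldots$ be a stream of distinct points from a metric space with distance $\mathrm{dist}(\cdot,\cdot)$. At time $t$, the window $W$ consists of the points $p_i$ with $t-N<i\le t$. We assume $N>k$, $t>k$ and $\epsilon\in(0,1]$. The *radius* of $C\subseteq W$ is $\max_{p\in W}\mathrm{dist}(p,C)$, and $\mathrm{OPT}$ is the least radius of a set of at most $k$ points of $W$. A set is *$r$-separated* if its pairwise distances exceed $r$.

We write $\Delta_W$ for the diameter of $W$, and $\alpha_W$ for the ratio of $\Delta_W$ to the least distance between two points of $W$. Throughout, $\log\alpha$ stands for $\log_2(2\alpha)$. The *doubling dimension* $D_W$ is the least $D$ such that every ball of $W$ is covered by $2^D$ balls of $W$ of half the radius. Note that $D_W\ge1$. We use the standard packing bound.

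**Fact 1** ([12]; [19, Fact 2]) *Let $R\ge r$. An $r$-separated subset of $W$ which lies in a ball of radius $R$ centered in $W$ has at most $(4R/r)^{D_W}$ points.*

We work in the *distance-oracle model* [5,9]. An algorithm can evaluate only distances between stored points, including the one just arrived. It cannot recover a discarded point, and it must return stored points of $W$. Its *memory* is the number of points, expired or not, stored at the end of a step. Expectations refer to a stream and a time fixed in advance. The constant $c$ may change between statements, and $\mathrm{poly}(\cdot)$ has absolute degree in all upper bounds.

We handle expirations as follows. Consider a subsequence of the stream, whose elements we call *items*. An item is *active* if it is no older than a known threshold, which never moves backward. A *run* is an instance of an insertion-only procedure which is started at some item and is fed that item and all later ones. A run $X$ has a *weight* $f_t(X)\ge0$, nondecreasing in time.

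A *histogram* is a list $X_1,\ldots,X_m$ of runs, oldest first, maintained by two rules.

1. When an item arrives, append a new run and feed the item to all runs. Then, while $f(X_i)\le2f(X_{i+2})$ for some $i$, delete $X_{i+1}$.
2. At each step, while $m\ge2$ and the item preceding the first item of $X_2$ is inactive, delete $X_1$. If no item is active, empty the list.

Thus $X_1$ has been fed all active items, and the other runs start at active items. The next lemma is a version of the argument in [16].

**Lemma 1** *Suppose that, at time $t$, a number $K$ satisfies:*

*(i) $f_t(X)\le K$ for every run $X$ started at an active item;*

*(ii) $f_t(X)\le f_{t'}(X)+K$ whenever $t'$ is the arrival time of an active item fed to $X$.*

*Then every run in the histogram has weight at most $3K$, and the total weight is at most $8K$.*

*Proof* By (i), only $X_1$ can have weight above $K$, and only if it starts at an inactive item. In that case the run of the first active item lay strictly between $X_1$ and $X_2$. So these two runs became adjacent through Rule 1, at a time $t'$ when $f_{t'}(X_1)\le2f_{t'}(X_2)\le2K$. The item which arrived at $t'$ was fed to $X_2$, so it is active, and (ii) gives $f_t(X_1)\le3K$. Since $f(X_{i+2})<f(X_i)/2$ for all $i$, the total weight is at most $2\cdot3K+2K$. □

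## 3 K-center problem

Sections 3.1 and 3.2 describe and analyze the structure kept for one guess $\gamma$ of the optimal radius. Section 3.3 combines the guesses. Section 3.4 removes $\epsilon$ from the memory bound, and Section 3.5 removes the randomness.

### 3.1 Algorithm

**Epochs.** We divide the stream into *epochs*. During an epoch we greedily grow a $2\gamma$-separated set. The epoch closes when this set reaches $k+1$ points, and the next point opens a new epoch. A point of $W$ is *active* if it is no older than the first point of the last closed epoch, or if no epoch has closed. Let $W_\gamma$ be the set of active points.

We say that $\gamma$ is *rejected* if the first point of the last closed epoch is in $W$. In this case $\mathrm{OPT}>\gamma$, and otherwise $W_\gamma=W$.

In either case, $W_\gamma$ is covered by $2k+1$ sets of diameter at most $4\gamma$. By Fact 1,

$$\text{every }\gamma/16\text{-separated subset of }W_\gamma\text{ has at most }(2k+1)\,256^{D_W}\text{ points.}\tag{1}$$

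**Runs.** The main structure is a histogram of runs of the following procedure. It uses a length $R\ge12\gamma$ and an interval $J\subseteq[R,2R]$. For now, $R=12L\gamma$, and $J$ is a single point drawn uniformly from $[R,2R]$ when the run starts.

A run keeps a set $A$ of *attractors*, some of which are also *anchors*. Attractors are kept even after they expire. The points assigned to an attractor $a$ form its *cell*, whose newest point is $\mathrm{rep}(a)$.

```
INSERT(p)
1  if some attractor is within γ/16 of p
2      a = the oldest such attractor
3  else
4      a = p; add a to A
5      if no anchor is within R of a
6          make a an anchor, and give it the least positive color
             not used by another anchor within 6R of a
7      if dist(a,b) is within 6γ of J for some anchor b
8          mark a
9  rep(a) = p
10 if a is marked, feed p to the fine histogram of a
```

The weight of a run is $|A|+k\chi$, where $\chi$ is the number of colors it uses. Colors serve only to define this weight.

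**Fine histograms.** Each marked attractor $a$ has its own histogram, whose items are the points of its cell. A run of this histogram greedily builds an $\epsilon\gamma/8$-separated net. It assigns each item to a net point within $\epsilon\gamma/8$, and stores the newest item assigned to each net point. Its weight is the size of the net.

Let $F(a)$ be the set of those newest items of the first run which are active. Then every active point of the cell is within $\epsilon\gamma/4$ of $F(a)$.

**Testing a radius.** A test uses only the first run of the main histogram. An attractor $a$ is *live* if $\mathrm{rep}(a)\in W$. If $\gamma$ is not rejected, every point of $W$ lies in the cell of a live attractor.

Fix $\rho\in J$, and let $\pi(a)$ be the oldest anchor within $\rho$ of $a$. A live attractor $a$ is a *border* attractor if some live $a'$ with $\mathrm{dist}(a,a')\le3\gamma$ has $\pi(a')\ne\pi(a)$. Lemma 3 below shows that border attractors are marked.

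The following procedure tests a radius $r\in(\gamma/2,\gamma]$. We say that a point $y$ *serves* $a$ if $\mathrm{dist}(y,a)\le r+\gamma/4$.

```
TEST(r)
1  if γ is rejected, return FAIL
2  I = a maximal 2r-separated subset of the union of F(a)
       over all border attractors a
3  O = the live attractors a such that a is unmarked,
       or some point of F(a) is farther than 2r from I
4  Y = a maximal γ/16-separated subset of {rep(a) : a is live}
5  for each anchor b
6      Y_b = a smallest subset of Y serving all a in O with π(a) = b,
             found by exhaustive search
7  C = the union of I and all sets Y_b
8  if |C| ≤ k return C, else return FAIL
```

Line 6 is always feasible, because every live attractor is within $\gamma/8$ of $Y$.

### 3.2 Algorithm analysis

We first bound the runs in terms of the current window, although the first run may contain expired points.

**Lemma 2** *Let $K=4k\cdot256^{D_W}$. Every run in the main histogram has weight at most $3K$, and the total weight is at most $8K$. Every fine histogram stores $O((4/\epsilon)^{D_W})$ points.*

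*Proof* Attractors are $\gamma/16$-separated, so (1) bounds the number of active attractors in a run. Anchors are $R$-separated, so by Fact 1 at most $24^{D_W}$ active anchors lie within $6R$ of a given active anchor.

Let $t'$ be the arrival time of an active point. All attractors created after $t'$ are active. The color of an anchor created after $t'$ therefore exceeds the value of $\chi$ at time $t'$ by at most $24^{D_W}$. So the weight has grown since $t'$ by at most $(2k+1)256^{D_W}+k\,24^{D_W}\le K$. The same count bounds the whole weight of a run started at an active point, and Lemma 1 applies.

A cell has diameter at most $\gamma/8$. By Fact 1, a fine run has at most $(4/\epsilon)^{D_W}$ active net points, so Lemma 1 applies with this value. □

The next lemma shows that the marks, which are decided on arrival, anticipate all future borders.

**Lemma 3** *Every attractor within $3\gamma$ of a border attractor is marked.*

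*Proof* Let $a$ be unmarked and let $b=\pi(a)$. When $a$ was created it had an anchor within $R\le\rho$, possibly itself. Hence $b$ and all older anchors were examined in Line 7 of INSERT. It follows that $\mathrm{dist}(a,b)<\rho-6\gamma$, and that $\mathrm{dist}(a,b')>\rho+6\gamma$ for every anchor $b'$ older than $b$.

So every attractor $a'$ within $6\gamma$ of $a$ has $\pi(a')=b$. A border attractor within $3\gamma$ of $a$ would give two such attractors with different values of $\pi$. □

**Lemma 4** *If* TEST$(r)$ *returns a set $C$, then $C\subseteq W$ and $C$ has radius at most $(2+\epsilon/2)r$. If $\mathrm{OPT}\le r$, then* TEST$(r)$ *does not fail.*

*Proof* Both $I$ and $Y$ are subsets of $W$. Let $p\in W$ lie in the cell of $a$. If $a\in O$, then $a$ is served by $C$, so

$$\mathrm{dist}(p,C)\le\gamma/16+r+\gamma/4<2r.$$

Otherwise $a$ is marked and all of $F(a)$ is within $2r$ of $I$. Then $\mathrm{dist}(p,C)\le2r+\epsilon\gamma/4\le(2+\epsilon/2)r$.

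Now suppose that $\mathrm{OPT}\le r$, so that $\gamma$ is not rejected. Fix an optimal partition of $W$ into at most $k$ clusters, each of diameter at most $2r$. The points of $I$ lie in different clusters. Hence at most $k-|I|$ clusters miss $I$; call them *free*. Every point of $W$ farther than $2r$ from $I$ lies in a free cluster.

The cell of each $a\in O$ contains such a point. For marked $a$ this holds by definition. For unmarked $a$, Lemma 3 gives $\mathrm{dist}(\mathrm{rep}(a),I)>3\gamma-\gamma/8>2r$.

Each optimal center is within $\gamma/8+\gamma/16$ of $Y$. Replace the center of each free cluster by a closest point of $Y$. Every $a\in O$ is then within $\gamma/16+r+3\gamma/16=r+\gamma/4$ of one of these points. So some $Y^*\subseteq Y$ with $|Y^*|\le k-|I|$ serves all of $O$.

By the maximality of $I$, no border attractor is in $O$. If one point serves both $a,a'\in O$, then $\mathrm{dist}(a,a')\le2r+\gamma/2<3\gamma$, and hence $\pi(a)=\pi(a')$. Each point of $Y^*$ is therefore useful to at most one of the searches in Line 6. This gives $\sum_b|Y_b|\le|Y^*|\le k-|I|$. □

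**Lemma 5** *The structure for $\gamma$ stores $O(k(c/\epsilon)^{D_W})$ points in the worst case, and $O(k\,c^{D_W}(1+\epsilon^{-D_W}/L))$ points in expectation. Each search in Line 6 of* TEST *has at most $(320R/\gamma)^{D_W}$ candidates.*

*Proof* By Lemma 2, there are at most $8K$ attractors in total, and $\chi\le3K/k$ in every run. The worst-case bound follows.

The list of runs, with their attractors, anchors and colors, does not depend on the random choices. An anchor can cause an attractor $a$ to be marked only if it is within $2R+6\gamma\le3R$ of $a$. Such anchors are pairwise within $6R$, so they have different colors and there are at most $\chi$ of them. Each causes the mark with probability at most $12\gamma/R=1/L$. The expected number of marked attractors is thus at most $24K^2/(kL)$. Multiplying by the size of a fine histogram gives the second bound.

The candidates for $Y_b$ are the points of $Y$ which serve some $a$ with $\pi(a)=b$. They lie within $2R+5\gamma/4$ of $b$, so they form a $\gamma/16$-separated subset of $W$ of diameter at most $5R$. Fact 1 gives the last bound. □

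*Remark* The histograms are what makes these bounds depend on the current window only. The proof of [19, Theorem 2] applies $D_W$ to attractors of earlier windows, and the resulting bound can fail. In the notation of that paper, let $k=\delta=1$ and $N=m+1$. Place $u_1,\ldots,u_{m+1}$ evenly on a segment of length $\gamma$, and attach $a_i$ to $u_i$ by an edge of length $\gamma/2$. After the stream $a_1,\ldots,a_m,u_1,\ldots,u_{m+1}$, all of $u_1,\ldots,u_m$ are stored as orphans. Yet the window lies on a line and has aspect ratio $m$. The example does not affect the bound in terms of the dimension of the whole stream.

### 3.3 Obliviousness to α

Following [19], we keep only the guesses in a moving range. We store the last $k+1$ points, and let $\mu_t$ be their least pairwise distance. Then $\mathrm{OPT}\ge\mu_t/2$.

To estimate the diameter, we keep a histogram whose active items are the points of $W$. The weight of a run is the largest distance from its first point to a point fed to it. Lemma 1 applies with $K=\Delta_W$, so $\hat\Delta_t=2f_t(X_1)$ satisfies $\Delta_W\le\hat\Delta_t\le6\Delta_W$. The weights of $X_2,\ldots,X_{m-1}$ are positive distances in $W$, and they halve every two runs. Hence this histogram stores $O(\log\alpha_W)$ points.

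Let $\Gamma_t$ be the set of powers of two in $[\mu_t/2,\,16\hat\Delta_t]$, so that $|\Gamma_t|=O(\log\alpha_W)$. At time $k+1$ we build the structure of each guess from the whole stream. At a later time $t$ we discard the guesses outside $\Gamma_t$. Before processing $p_t$, we create each $\gamma\in\Gamma_t\setminus\Gamma_{t-1}$ as follows.

- If $\gamma<\mu_{t-1}/2$, we feed $p_{t-k-1},\ldots,p_{t-1}$ to an empty structure. These points close an epoch, so $\gamma$ remains rejected as long as any older point is in the window.
- If $\gamma>16\hat\Delta_{t-1}$, we feed $p_{t-1}$ to an empty structure. All older points of the window are within $\gamma/16$ of $p_{t-1}$, and we regard them as members of its cell. As long as one of them is in the window and $\gamma$ is not rejected, the run started at $p_{t-1}$ is the first run, and this cell is live. The cell is unmarked, since the only anchor examined for it is $p_{t-1}$ itself.

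In both cases the proofs of Section 3.2 apply unchanged.

A query tries the radii $r=(\mu_t/2)(1+\epsilon/5)^i$ for $i=0,1,\ldots$. For each, it runs TEST$(r)$ with the power of two $\gamma\in[r,2r)$, and it returns the first set found.

**Theorem 1** *For every integer $L\ge1$, the above algorithm always returns a $(2+\epsilon)$-approximate solution for the current window. Its expected memory is*

$$O\!\left(k\,c^{D_W}\left(1+\frac{\epsilon^{-D_W}}{L}\right)\log\alpha_W\right),$$

*its update time is polynomial in $k$ and in the memory in use, and its query time is $2^{(cL)^{D_W}}\mathrm{poly}(k,\epsilon^{-D_W},\log\alpha_W)$.*

*Proof* By Lemma 4, the search stops at some $r\le(1+\epsilon/5)\mathrm{OPT}$. Every guess it uses thus lies between $\mu_t/2$ and $3\Delta_W$, and belongs to $\Gamma_t$. The radius of the output is at most $(2+\epsilon/2)(1+\epsilon/5)\mathrm{OPT}\le(2+\epsilon)\mathrm{OPT}$.

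The set $\Gamma_t$ does not depend on the random choices, so the memory bound follows from Lemma 5. A query makes $O(\epsilon^{-1}\log\alpha_W)$ tests. Each exhaustive search has at most $(3840L)^{D_W}$ candidates. All other operations are polynomial in $k$ and in the number of stored points. □

### 3.4 Memory independent of ε

If an upper bound $D$ on the dimension is known, the choice $L=\lceil\epsilon^{-D}\rceil$ removes $\epsilon$ from the memory bound. To avoid this knowledge, we use several values of $L$ at once.

Let $\Lambda=\lceil\log_2(k+1)\rceil$. For each *level* $j=1,\ldots,\Lambda$, set $L_j=(8/\epsilon)^j$ and $R_j=12L_j\gamma$. A run has one set of attractors, but separate anchors, colors, marks and random radius at each level. In its weight, $\chi$ is now the largest number of colors used at any level. The bounds of Lemma 2 on the weights still hold, since the growth bound holds at each level.

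For an attractor marked at level $j$, we replace the fine histogram by the following structure. The points of the cell are divided into *phases*. Each phase builds an $\epsilon\gamma/8$-separated net with newest items, as a fine run does, and closes when the net has more than $(4/\epsilon)^j$ points. Only the current phase and the last closed phase are kept.

If the last closed phase starts inside $W$, we say that the cell *overflows* at level $j$. By Fact 1, this implies $D_W>j$. Otherwise the two phases contain all points of the cell which are in $W$, and their unexpired newest items form a valid set $F(a)$.

TEST uses the least level at which no live cell overflows. If there is no such level, it takes $I=\emptyset$, lets $O$ contain all live attractors, and performs a single exhaustive search over $Y$.

**Theorem 2** *The modified algorithm always returns a $(2+\epsilon)$-approximate solution, without knowledge of $D_W$ or $\alpha_W$. Its expected memory is $O(k\,c^{D_W}\log\alpha_W)$, its update time is polynomial in $k$ and in the memory in use, and its query time is $2^{(c/\epsilon)^{D_W\lceil D_W\rceil}}\mathrm{poly}(k,\log\alpha_W)$.*

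*Proof* The proof of Lemma 4 applies to the chosen level. It also applies to the single search, where all clusters are free and no decomposition is needed.

An attractor is marked at level $j$ with probability at most $\chi/L_j$. Its expected number of fine points is therefore

$$\sum_{j}\frac{\chi}{L_j}\,O\big((4/\epsilon)^j\big)=O\Big(\chi\sum_j2^{-j}\Big)=O(\chi).$$

Lemma 2 now gives the memory bound.

No cell overflows at a level $j\ge D_W$, so the chosen level satisfies $j\le\lceil D_W\rceil$. Its sets $F(a)$ have size $O((4/\epsilon)^j)$, and each search has at most $(3840L_j)^{D_W}\le(c/\epsilon)^{D_W\lceil D_W\rceil}$ candidates. If no level can be used, then $D_W>\Lambda$, so $k<2^{D_W}$. In this case (1) gives $|Y|\le c^{D_W}$. □

### 3.5 A deterministic variant

We return to the single-level algorithm, and replace the random radius by an interval which shrinks when too many cells are marked. Let $R=37\cdot3^{8L}\gamma$. Every run starts with $J=[R,2R]$.

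Consider the pairs $(a,b)$ in which $b$ is an anchor no newer than the attractor $a$ and $\mathrm{dist}(a,b)\le3R$. Let $w$ be the maximum of $k$ and the number of these pairs. A pair is *hot* if $\mathrm{dist}(a,b)$ is within $6\gamma$ of $J$, and $a$ is marked exactly when it is the attractor of a hot pair.

After each insertion, while more than $w^2/(kL)$ pairs are hot, we replace $J$ by its first or last third, whichever leaves fewer hot pairs. We discard the fine histograms of the attractors which lose their mark.

**Theorem 3** *For every integer $L\ge1$, this deterministic algorithm returns a $(2+\epsilon)$-approximate solution, and meets the memory bound of Theorem 1 in the worst case. Its update time is polynomial in $k$, $L$ and the memory in use, and its query time is $2^{2^{O(LD_W)}}\mathrm{poly}(k,\epsilon^{-D_W},\log\alpha_W)$.*

*Proof* Since $J$ only shrinks, a marked attractor has been marked since its creation. Hence Lemmas 2–4 hold for any $\rho$ in the current interval.

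As long as $J$ has length at least $37\gamma$, its outer thirds are more than $12\gamma$ apart, and no pair is hot for both. A shrinking step then makes at least half of the hot pairs permanently cold. While $2^ik\le w<2^{i+1}k$, there are fewer than $2^{i+1}k$ pairs, and each step cools more than $4^ik/(2L)$ of them. So fewer than $4L/2^i$ steps occur in this range, and fewer than $8L$ occur overall. By induction, the length of $J$ never drops below $37\gamma$.

As in Lemma 5, each attractor forms at most $\chi$ pairs. A run of weight $f$ thus has $w\le\max\{k,|A|\chi\}\le f^2/k$, and at most $f^4/(k^3L)$ marked attractors. By Lemma 2, the total over all runs is $O(k\,c^{D_W}/L)$. Finally, each search has at most $(320R/\gamma)^{D_W}=2^{O(LD_W)}$ candidates. □

## 4 Lower bound

We show that an algorithm with little memory can be used to find small dominating sets. The algorithm may keep unlimited information besides its stored points, and may know bounds on the dimension and the aspect ratio. Let $\mathrm{dom}(G)$ be the least size of a dominating set of a graph $G$.

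**Fact 2** ([1,4]) *For some constant $\eta\in(0,1)$, the following gap problem is NP-hard. Given an $n$-vertex graph $G$ of maximum degree 3 and an integer $\kappa\le n$, distinguish $\mathrm{dom}(G)\le\kappa$ from $\mathrm{dom}(G)>\kappa+\eta n$.*

Randomized ETH (see [15]) states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$. The reduction behind Fact 2 is polynomial. So randomized ETH yields an absolute constant $\beta>0$ such that the gap problem has no bounded-error algorithm with time $2^{O(n^\beta)}$.

Fix an integer $D\ge19$, and let

$$h=\lfloor(D-5)/7\rfloor,\qquad\ell=\lceil(2n)^{1/h}\rceil.$$

Then $h\ge2$ and $h>D/14$.

### 4.1 The hard streams

We first place $G$ in a grid by a standard crossbar routing.

**Lemma 6** *In polynomial time one can compute a graph $H$ of maximum degree 3 on a vertex set $V$, an integer $\sigma\le|V|-n$, and a map $\phi:V\to[\ell]^{2h}$ such that:*

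1. *$n\le|V|\le6n\ell$ and $\mathrm{dom}(H)=\mathrm{dom}(G)+\sigma$;*
2. *adjacent vertices have images at $\ell_\infty$-distance at most 1;*
3. *every grid point has at most 21 preimages.*

*Proof* Give the vertices distinct labels $\lambda(v)\in[\ell]^h$, and give the edges distinct labels $\lambda(e)\in[\ell]^h$. Fix $o\in[\ell]^h$ and set $\phi(v)=(\lambda(v),o)$. For an edge $e=uv$, take the walk

$$(\lambda(u),o)\to(\lambda(u),\lambda(e))\to(\lambda(v),\lambda(e))\to(\lambda(v),o).$$

Each leg is a shortest grid path in $\ell_\infty$ which changes only one half of the coordinates. Append at most two stationary steps to make the number of steps congruent to 1 modulo 3. Replace $e$ by a path which $\phi$ maps to this walk.

Each edge receives fewer than $3\ell$ new vertices, which bounds $|V|$. A grid point lies on the walk of $e$ only if its first half labels an endpoint of $e$, or its second half labels $e$. So it lies on at most four walks, at most five times on each. Allowing for an isolated vertex gives item 3.

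It remains to check the known fact that replacing an edge $uv$ by a path $u,w_1,w_2,w_3,v$ raises the domination number by exactly one. An old dominating set is extended by $w_3$ if it contains $u$, otherwise by $w_1$ if it contains $v$, and otherwise by $w_2$. Conversely, a new dominating set contains some $w_i$. If it contains several, replace them by $u$. If it contains exactly one, drop it; when that one is $w_1$ the set contains $v$, and when it is $w_3$ the set contains $u$. So we may take $\sigma=(|V|-n)/3$. □

Let $d_H$ be the shortest-path distance in $H$, and define the integer-valued metric

$$d_0(u,v)=\max\big\{\min\{d_H(u,v),3\},\ \|\phi(u)-\phi(v)\|_\infty\big\}.$$

For $j\in\{1,2\}$, we have $d_0(u,v)=j$ if and only if $d_H(u,v)=j$.

Let $\epsilon\le1/4$, and set

$$\theta=2\epsilon,\qquad g=\lfloor\log_2(1/\theta)\rfloor,\qquad q=\lfloor2^{(Dg-1)/2}\rfloor.$$

Then $(4\epsilon)^{-D/2}/3\le q\le\epsilon^{-D/2}$.

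Each $v\in V$ has a *group* of points. It consists of one *final* point, and of $q$ *ordinary* points for each of the *rounds* $1,\ldots,2q-1$. We identify these at most $2q^2$ points with distinct leaves of a complete $2^D$-ary tree of depth $g$. Two points of a group whose lowest common ancestor has depth $j$ are at distance $2^{-j-1}$. Distances inside a group thus lie in $[\theta,1/2]$.

Points in the groups of $u\ne v$ are at distance $d_0(u,v)$, with one exception: two ordinary points in adjacent groups are at distance $1+\theta$.

For $i\in[q]$, the stream $S_i$ presents rounds $1,\ldots,i+q-1$, in a fixed order, followed by all final points. We set $N=(q^2+1)|V|$. The last window then consists of rounds $i,\ldots,i+q-1$ and the final points.

Given a set $Z$ of *hidden* points of round $i$, the perturbed stream $S_{i,Z}$ differs from $S_i$ only in the following distances. If $z\in Z$ is in the group of $v$, and $p$ is in the group of $u$ with $d_0(u,v)\in\{1,2\}$ and arrives after round $i$, then

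$$\mathrm{dist}(z,p)=d_0(u,v)+\theta.$$

In particular, $S_{i,\emptyset}=S_i$.

**Lemma 7** *The distances in $S_{i,Z}$ form a metric of aspect ratio at most $3\ell/\theta$, and every subset has doubling dimension at most $D$.*

*Proof* A distance between different groups equals $d_0$ or $d_0+\theta$, and the latter occurs only if $d_0\le2$. This gives the aspect ratio.

Inside a group the distance is an ultrametric. If exactly two points of a triple share a group, their distance lies in $[\theta,1/2]$. Their distances to the third point are at least 1 and differ by at most $\theta$, so the triangle inequality holds.

For three different groups, any two sides sum to at least 2, and to at least the $d_0$-value of the third side. So only a side of length $2+\theta$ needs checking. Such a side has a hidden endpoint, and a hidden point is at distance at least $1+\theta$ from all other groups. The other two sides therefore sum to at least $2+\theta$.

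For the dimension, it suffices to split every ball of radius $R$ into $2^D$ sets of diameter at most $R/2$.

- If $R<1$, the ball lies in one group. We split it among the children of the lowest common ancestor of its points.
- If $1\le R<6$, we split it by groups. It meets at most $21\cdot11^{2h}\le2^{5+7h}\le2^D$ of them.
- If $R\ge6$, its image under $\phi$ is covered by $4^{2h}\le2^D$ cubes of side $R/2$. Points mapped into one cube are within $\max\{3,R/2\}=R/2$ of each other. □

### 4.2 The reduction

Let $m=\lceil72\ell/\eta\rceil$ and $k=\kappa+\sigma+m$. Since $\ell=O(\sqrt n)$, we may assume that $m\le\eta n/2$, so that $k\le2|V|\le12n\ell$.

**Lemma 8** *Suppose that, at the end of each stream $S_{i,Z}$, an algorithm returns a $(2+\epsilon)$-approximation with probability at least $2/3$. Suppose also that its expected memory on the streams $S_i$ never exceeds*

$$s=\frac{\eta\,kq}{10^4\,\ell}.$$

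*Then the gap problem can be solved with one-sided error at most $1/2$, using at most $2N$ updates, one query, and a simulation overhead polynomial in $n$ and $q$.*

*Proof* Choose $i\in[q]$ uniformly, run the algorithm on the unperturbed stream $S_i$, and query it. We may assume that its output $C$ consists of at most $k$ stored points of the window. Let $C'$ be the set of vertices whose groups meet $C$, and let $U$ be the set of vertices not dominated by $C'$. Accept if

$$|C'|+|U|\le\kappa+\sigma+\eta n.$$

Since $C'\cup U$ dominates $H$, we never accept when $\mathrm{dom}(G)>\kappa+\eta n$.

Now let $\mathrm{dom}(G)\le\kappa$. For the analysis only, form $Z$ by drawing $m$ points of round $i$ uniformly and independently. The last window of $S_{i,Z}$ has $\mathrm{OPT}\le1$. Indeed, we can take as centers the points of $Z$ and the final points of a minimum dominating set of $H$.

Run the algorithm on $S_i$ and on $S_{i,Z}$ with the same random bits. Let $B$ be the set of vertices within $d_H$-distance 2 of a vertex whose group contains a round-$i$ point of $C$. We consider four events.

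- $E_1$: *the output on $S_{i,Z}$ is not a $(2+\epsilon)$-approximation.* This has probability at most $1/3$.
- $E_2$: *on $S_i$, a point of $Z$ is stored at the end of round $i$.* This execution is independent of $Z$ given $i$, and a round has $q|V|$ points. So the probability is at most $ms/(q|V|)<0.02$.
- $E_3$: $|B|>\eta n/4$. Every round-$i$ point of $C$ is stored at the end of round $q$, and up to that time the execution does not depend on $i$. So $C$ has at most $s/q$ such points in expectation. Each contributes at most 10 vertices to $B$, whence $\mathrm{E}|B|\le10s/q\le0.012\,\eta n$. The probability is below $0.05$.
- $E_4$: $|U\setminus B|>\eta n/4$, *but no point of $Z$ lies in a group of $U\setminus B$.* By independence, the probability is at most $\exp(-m\eta/(24\ell))\le e^{-3}<0.05$.

These probabilities sum to less than $1/2$. Suppose that none of the events occurs and yet we reject. Then $|U|>\eta n-m\ge\eta n/2$, so $|U\setminus B|>\eta n/4$. Hence some $z\in Z$ lies in the group of a vertex $v\in U\setminus B$.

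Every perturbed distance involves a hidden point and a point which arrives after round $i$. Since $E_2$ does not occur, no such distance is evaluated, and the output on $S_{i,Z}$ is also $C$.

Let $p\in C$ lie in the group of $u$. Since $v\in U$, we have $d_H(u,v)\ge2$. If $d_H(u,v)\ge3$, then $\mathrm{dist}(z,p)\ge3$. If $d_H(u,v)=2$, then $p$ is not in round $i$, because $v\notin B$. As $p$ is in the window, it arrives after round $i$, and so $\mathrm{dist}(z,p)=2+\theta$.

The radius of $C$ in $S_{i,Z}$ is therefore at least $2+2\epsilon>(2+\epsilon)\mathrm{OPT}$. This contradicts the assumption that $E_1$ does not occur. □

**Theorem 4** *Fix an integer $D\ge19$ and a real $x\in(0,D/2]$. Consider streams all of whose subsets have doubling dimension at most $D$. Suppose that an algorithm in the distance-oracle model, given $k$, $\epsilon$ and $N$, answers each query on such streams with a $(2+\epsilon)$-approximation with probability at least $2/3$. Suppose also that its expected memory is*

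$$O\big(k\,\epsilon^{-(D/2-x)}\,\mathrm{polylog}(\alpha N)\big),$$

*where $\alpha$ is the aspect ratio of the stream. Let $T$ be its worst-case time per update or query. Then:*

1. *unless NP=RP, $T$ is not polynomial in $N$, $1/\epsilon$ and $\log\alpha$;*
2. *under randomized ETH, $T$ is not $2^{O(\epsilon^{-bxD})}\mathrm{poly}(N,\log\alpha)$, where $b>0$ is an absolute constant.*

*Proof* Given $G$, let $\epsilon$ be the largest power of two not exceeding $\ell^{-2/x}$. For large $n$ we have $\epsilon\le1/4$. The quantities $1/\epsilon$, $q$, $N$ and $\alpha$ are polynomial in $n$, and by Lemma 7 the streams $S_{i,Z}$ are admissible.

Since $\epsilon^x\le\ell^{-2}$, the expected memory is $O(kq\,\ell^{-2}\,\mathrm{polylog}\,n)$. This is at most $s$ for large $n$, because $\ell\ge n^{1/h}$. By Lemma 8, the gap problem is solvable with one-sided error in time $T\cdot\mathrm{poly}(n)$, which proves item 1.

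For item 2, let $b=\beta/28$. Then

$$\epsilon^{-bxD}=O(\ell^{2bD})=O(n^{2bD/h})=O(n^\beta),$$

so the gap problem would be solvable in time $2^{O(n^\beta)}$. □

Taking $x=D/2$ and comparing with Theorem 2 answers the question of the introduction.

**Corollary 1** *Fix an integer $D\ge19$, and consider the model and the streams of Theorem 4. A $(2+\epsilon)$-approximation with expected memory $O(k\log\alpha)$ is achievable with update and query time $2^{O(\epsilon^{-D^2})}\mathrm{poly}(k,\log\alpha)$. Under randomized ETH, it is not achievable with update and query time $2^{O(\epsilon^{-bD^2/2})}\mathrm{poly}(N,\log\alpha)$.*

The update bound holds because, on these streams, no fine net has more than $(4/\epsilon)^D$ points.

## 5 Conclusions

We have shown that a $(2+\epsilon)$-approximation for k-center in sliding windows over doubling metrics does not need memory growing with $1/\epsilon$, even when the time must be polynomial in $k$. In the distance-oracle model and under randomized ETH, the resulting time factor $2^{(1/\epsilon)^{\Theta(D^2)}}$ is optimal up to the constant in the exponent of $1/\epsilon$. These results are theoretical, since the exhaustive searches are impractical for small $\epsilon$.

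Our bounds leave three matters unresolved. Theorem 4 says nothing about memory $k\,\epsilon^{-y}$ with $D/2\le y<D$. We have not shown that the additional exponential in Theorem 3 is necessary for deterministic algorithms. Finally, the lower bound does not cover points given by Euclidean coordinates, where a better tradeoff may exist.
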